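# Slowly Growing Powers in Implicit Relaxed and Hybrid Methods: An Exact Condition for Weak Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit relaxed and hybrid methods of Ceng, Ansari, and Wen seek a minimizer of a smooth convex functional that is also a fixed point of an asymptotically strict pseudocontractive mapping $S$ in the intermediate sense. Both apply $S^n$ at step $n$. We ask whether a cheaper power $S^{k_n}$ will do, where $k_n\to\infty$ and $k_{n+1}-k_n\in\{0,1\}$. We work on bounded closed convex subsets of Hilbert spaces, with $S$ uniformly continuous, a common solution, and the usual control conditions. We prove that the relaxed method converges weakly for all problems whose errors are summable along $\{k_n\}$ if and only if the number of repetitions of an exponent is bounded. Otherwise, and in particular whenever $k_n=o(n)$, it fails for a linear isometry and a quadratic functional in infinite dimensions. By contrast, the hybrid method converges strongly for every such sequence $\{k_n\}$.

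## 1. Introduction

Asymptotically nonexpansive mappings go back to Goebel and Kirk [1]. Since only their high powers are nearly nonexpansive, Schu [2] used the $n$th power at the $n$th step of the Mann iteration. The same device serves for the following wider class, which Sahu et al. [3] introduced after the work of Bruck et al. [4] and Kim and Xu [5].

**Definition 1.** Let $C$ be a subset of a real Hilbert space $H$, and let $\kappa\in[0,1)$. A mapping $S:C\to C$ is *asymptotically $\kappa$-strict pseudocontractive in the intermediate sense* if there are nonnegative null sequences $\{\gamma_k\}$ and $\{c_k\}$ such that, for all $x,y\in C$ and $k\ge1$,
$$\|S^kx-S^ky\|^2\le(1+\gamma_k)\|x-y\|^2+\kappa\|x-S^kx-(y-S^ky)\|^2+c_k. \tag{1}$$

Let $f:C\to\mathbb R$ be convex with $L$-Lipschitz gradient, let $\Gamma$ be its set of minimizers, and let $Q:C\to C$ be a contraction. Put $\nabla f_\alpha=\nabla f+\alpha I$. To find a point of $F=\operatorname{Fix}(S)\cap\Gamma$, Ceng et al. [6] compute
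$$\begin{aligned}
y_n&=P_C\big(x_n-\lambda_n\mu_n\nabla f_{\alpha_n}(x_n)-\lambda_n(1-\mu_n)\nabla f_{\alpha_n}(y_n)\big),\\
t_n&=P_C\big(x_n-\lambda_n\nabla f_{\alpha_n}(y_n)-\lambda_n(1-\mu_n)\nabla f_{\alpha_n}(t_n)\big),\\
z_n&=(1-\sigma_n-\beta_n)t_n+\sigma_nQt_n+\beta_nS^{k_n}t_n,
\end{aligned}\tag{2}$$
with $k_n=n$. Their *relaxed method* sets $x_{n+1}=z_n$ and converges weakly. Their *hybrid method* adds a CQ projection and converges strongly.

The first $n$ steps cost $n(n+1)/2$ evaluations of $S$. Yet if the errors in (1) decay geometrically, exponents of order $\log n$ already make them summable. So it is natural to ask how slowly the exponents may grow.

**Definition 2.** A *schedule* is a sequence of positive integers $k_n\to\infty$. Its *switching set* is $\mathcal O=\{n:|k_{n+1}-k_n|=1\}$, and its *multiplicities* are $N_k=\#\{n:k_n=k\}$. A schedule is *slow* if $k_{n+1}-k_n\in\{0,1\}$ for all $n$.

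The closest earlier work is that of Bruck et al. [4], continued by Kozlowski [7]. They allow general exponents in the Mann iteration, provided that the indices with $k_{n+1}=k_n+1$ have bounded gaps. For a slow schedule this means $\sup_kN_k<\infty$. We know of no earlier result on the necessity of that hypothesis.

The purpose of this paper is to show that, for slow schedules, it is exactly what the relaxed method needs, while the hybrid method does not need it. The convergence results (Theorems 7 and 13) adapt known arguments from [4, 6, 8]. The main result is the necessity (Theorem 9). It covers every slow schedule with unbounded multiplicities, such as $\lceil\log(n+1)\rceil$ and $\lceil n^a\rceil$ with $0<a<1$, and even some schedules with $k_n/n\to1$.

Our examples are linear. This should be compared with the theorem of Amemiya and Ando [9], by which arbitrary products of finitely many orthogonal projections converge weakly. The idea of leading a vector along a slowly turning path with little loss of norm appears in the counterexamples to norm convergence of Hundal [10], Paszkiewicz [11], and Kopecká and Müller [12]. Here the order of the operators is prescribed in advance, and it is weak convergence that fails.

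## 2. Preliminaries

From now on, $C$ is nonempty, closed, convex, and bounded, and $B=\sup_{z\in C}\|z\|$. The mapping $S$ is uniformly continuous and satisfies (1), and $F\ne\emptyset$. We use the following control conditions:

- **(C1)** $0\le\alpha_n\to0$, $\mu_n\in[0,1]$, $\inf_n\lambda_n>0$, and $\sup_n\lambda_n(\alpha_n+L)<1$;
- **(C2)** $0\le\sigma_n\to0$, $\inf_n\beta_n>0$, and $\sigma_n+\beta_n\le1-\kappa$;
- **(C3)** $\sum_n(\alpha_n+\sigma_n)<\infty$ and $\sup_n(\sigma_n+\beta_n)<1-\kappa$.

The hypotheses of the weak convergence theorem in [6] imply all three. Under (C1), the contraction principle determines $y_n$ and $t_n$ uniquely.

**Lemma 3** (see [3, Lemma 2.6 and Propositions 3.1, 3.2]). *The set $\operatorname{Fix}(S)$ is closed and convex, and*
$$(1-\kappa)\|S^kx-S^ky\|\le\kappa\|x-y\|+\sqrt{(1+(1-\kappa)\gamma_k)\|x-y\|^2+(1-\kappa)c_k}. \tag{3}$$
*If $x_n\in C$, $x_n\rightharpoonup x$, and $\limsup_m\limsup_n\|x_n-S^mx_n\|=0$, then $Sx=x$.*

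The next estimate is essentially [6, (33) and (34)]. Put
$$\theta_n=c_{k_n}+4B^2(\gamma_{k_n}+\sigma_n+2\lambda_n\alpha_n).$$

**Lemma 4.** *Under (C1) and (C2), every $u\in F$ satisfies*
$$\begin{aligned}\|z_n-u\|^2\le{}&\|x_n-u\|^2+\theta_n-(1-\lambda_n(\alpha_n+L))\big(\|x_n-y_n\|^2+\|y_n-t_n\|^2\big)\\&-\beta_n(1-\kappa-\sigma_n-\beta_n)\|t_n-S^{k_n}t_n\|^2.\end{aligned}\tag{4}$$

*Proof.* Drop the index $n$ and put $A=\lambda\nabla f_\alpha$. Test the projection defining $t$ against $u$, and the projection defining $y$ against $t$. This gives
$$\begin{aligned}\|t-u\|^2\le{}&\|x-u\|^2-\|x-y\|^2-\|y-t\|^2+2\mu\langle Ax-Ay,t-y\rangle\\&-2\langle Ay,y-u\rangle-2(1-\mu)\langle At,t-u\rangle.\end{aligned}$$
The mapping $A$ is $\lambda(\alpha+L)$-Lipschitz, and $\langle Av,v-u\rangle\ge-2\lambda\alpha B^2$ for $v\in C$. Expanding the convex combination $z$ and using (1), we also get
$$\|z-u\|^2\le\|t-u\|^2+4B^2(\gamma_k+\sigma)+c_k-\beta(1-\kappa-\sigma-\beta)\|t-S^kt\|^2.$$
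Together these yield (4). ∎

**Lemma 5.** *Assume (C1), and let $\{k_n\}$ be a schedule. Suppose that $x_n-y_n$, $x_n-t_n$, $t_n-S^{k_n}t_n$, and $x_{n+1}-x_n$ tend to zero. Then every weak cluster point of $\{x_n\}_{n\in\mathcal O}$ lies in $F$.*

*Proof.* Testing the projection defining $y_n$ against $u\in\Gamma$ gives
$$f(y_n)-f(u)\le\langle\nabla f(y_n),y_n-u\rangle\le o(1).$$
By weak lower semicontinuity, all weak cluster points lie in $\Gamma$.

By (3), both $x_n-S^{k_n}x_n$ and $x_n-S^{k_{n+1}}x_n$ tend to zero. For $n\in\mathcal O$ the two exponents are consecutive integers. Uniform continuity therefore gives $x_n-Sx_n\to0$ along $\mathcal O$, and then $x_n-S^mx_n\to0$ along $\mathcal O$ for each $m$. Now apply Lemma 3. ∎

The last lemma supplies vectors that are nearly fixed by one prescribed power and are moved by the neighboring powers.

**Lemma 6.** *There is an absolute constant $M$ with the following property. Let $o$ be a positive integer, $1\le\Lambda\le o$, and $\epsilon>0$. Then there are an orthogonal operator $U$ on a finite-dimensional space and a unit vector $u$ such that*
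$$M^{-1}\min\Big\{1,\frac{(k-o)^2}{\Lambda^2}\Big\}\le\|u-U^ku\|^2\le M\frac{(k-o)^2}{\Lambda^2}+\epsilon\qquad\text{for }|k-o|\le\frac o2. \tag{5}$$
*Moreover, no positive power of $U$ has the eigenvalue $1$ or $-1$.*

*Proof.* Put $q=\lceil o/\Lambda\rceil$. Let $U$ be the direct sum of the plane rotations through $2\pi m/o$, $1\le m\le q$, and let $u$ have a component of norm $q^{-1/2}$ in each plane. With $s=\pi|k-o|/o\in[0,\pi/2]$,
$$\|u-U^ku\|^2=\frac4q\sum_{m=1}^q\sin^2ms\le4q^2s^2.$$
If $qs\le\pi/2$, the lower bound follows from $\sin ms\ge2ms/\pi$. If $qs>\pi/2$, it follows from
$$\sum_{m=1}^q\sin^2ms=\frac{2q+1}4-\frac{\sin(2q+1)s}{4\sin s}\ge\frac q4.$$
Thus (5) holds with $\epsilon=0$. Only finitely many $k$ occur in (5). After doubling $M$, we may therefore replace the angles by sufficiently close irrational multiples of $\pi$. ∎

## 3. Weak Convergence Theorem

This section gives the positive half of the criterion. The schedule need not be slow here.

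**Theorem 7.** *Assume (C1)–(C3). Let $\{k_n\}$ be a schedule with $\mathcal O$ infinite and $\sum_n(\gamma_{k_n}+c_{k_n})<\infty$. Let $x_1\in C$ and $x_{n+1}=z_n$. Then $\{x_n\}_{n\in\mathcal O}$ converges weakly to some $u\in F$. If $\mathcal O$ has bounded gaps, then $x_n\rightharpoonup u$. If $C$ is compact, then $x_n\to u$.*

**Remark 8.** Suppose that $\gamma_k+c_k=O(q^k)$ with $0<q<1$, and let $a>1/\log(1/q)$. The schedule $k_n=\lceil a\log(n+1)\rceil+(n\bmod2)$ is not monotone, but its switching set has bounded gaps. It gives weak convergence with $O(n\log n)$ evaluations of $S$ in $n$ steps. Section 4 shows why the alternating term matters.

*Proof of Theorem 7.* Since $\sum\theta_n<\infty$, (4) shows that $\lim_n\|x_n-u\|$ exists for every $u\in F$. It also shows that $x_n-y_n$, $y_n-t_n$, and $t_n-S^{k_n}t_n$ tend to zero. By (2), so does $x_{n+1}-x_n$.

Lemma 5 and Opial's argument [13] give the first assertion. The second follows from $x_{n+1}-x_n\to0$. If $C$ is compact, the subsequence converges in norm, so $\lim_n\|x_n-u\|=0$. ∎

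## 4. Divergence Theorem

We now prove that no slow schedule with unbounded multiplicities is safe for the relaxed method.

**Theorem 9.** *Let $\{k_n\}$ be a slow schedule with $\sup_kN_k=\infty$. Fix $L>0$ and any control sequences satisfying (C1)–(C3). On a separable infinite-dimensional real Hilbert space, there are an orthogonal operator $S$ and a closed subspace $V$ with the following property. Let $C$ be the closed unit ball,*
$$f(x)=\tfrac L2\,d(x,V)^2,\qquad Q=0.$$
*Then $F=\{0\}$, and for every $x_1\in C$ outside a proper closed subspace, the sequence given by $x_{n+1}=z_n$ does not converge weakly.*

**Remark 10.** The proof divides the exponents into windows. To each window we attach a generator of $V$ that is nearly fixed by the powers in that window. These generators lead the iterates along a weakly null path with almost no loss of norm. During certain long repetitions of one exponent, the iterate makes a full turn through one and the same vector $p$.

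*Proof of Theorem 9.* The construction depends on a large integer $D_1$, fixed at the end. We write $X\lesssim Y$ or $X=O(Y)$ for bounds whose constants depend only on $L$ and the control sequences, and not on $D_1$. There are seven steps.

**Step 1.** *For any orthogonal $S$ and closed subspace $V$, the recursion is linear, and we extend it linearly to $H$. Put*
$$\xi_n=P_Vx_n,\qquad r_n=\|x_n-\xi_n\|+\|\xi_n-S^{k_n}\xi_n\|,\qquad e_n=\sigma_n+2\lambda_n\alpha_n.$$
*If $\|x_{n'}\|\le1$, then $\sum_{n\ge n'}r_n^2\lesssim1$. Moreover, for $n\ge n'$ and $v\in V$, we have $\|x_n\|\le1$ and*
$$\big|\langle x_{n+1}-x_n,v\rangle-\beta_n\langle(S^{k_n}-I)\xi_n,v\rangle\big|\le r_n\|v-S^{k_n}v\|+e_n\|v\|. \tag{6}$$

Indeed, consider an eigenspace of $\lambda_n\nabla f_{\alpha_n}$ with eigenvalue $s\in[0,1)$. Without the projections, the first two lines of (2) multiply $x_n$ on this space by
$$\frac{1-\mu_ns}{1+(1-\mu_n)s}\qquad\text{and}\qquad\varphi_n(s)=\frac{1-\mu_ns+\mu_ns^2}{(1+(1-\mu_n)s)^2},$$
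respectively. Both numbers lie in $[0,1]$, so the projections are inactive and
$$t_n=\varphi_n(\lambda_n\alpha_n)\xi_n+\varphi_n(\lambda_n(\alpha_n+L))(x_n-\xi_n). \tag{7}$$
We have $\varphi_n(s)\ge3/16$ and $s(1-s)/4\le1-\varphi_n(s)\le2s$. Hence $\|x_n-\xi_n\|^2\lesssim\|x_n\|^2-\|t_n\|^2$. Also,
$$\beta_n(1-\sigma_n-\beta_n)\|t_n-S^{k_n}t_n\|^2\le\|t_n\|^2-\|x_{n+1}\|^2.$$
With (7), these give $r_n^2\lesssim\|x_n\|^2-\|x_{n+1}\|^2$. To obtain (6), substitute (7) into
$$x_{n+1}=((1-\beta_n)I+\beta_nS^{k_n})t_n-\sigma_nt_n$$
and use $x_n-\xi_n\perp v$.

**Step 2.** *Choice of the windows.*

Put $j_0=k_1$. Since the multiplicities are unbounded, we can choose inductively
$$j_i\ge D_i^8j_{i-1},\qquad N_{j_i}\ge D_i^{12},\qquad D_{i+1}=D_iN_{j_i}\qquad(i\ge1). \tag{8}$$
For an interval $I$ of integers $\ge j_1$, write $N(I)=\sum_{k\in I}N_k$, so that $N(I)\ge\#I$. Let $I^+$ be $I$ together with its adjacent integers that are $\ge j_1$.

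We claim that the integers $\ge j_1$ split into consecutive finite intervals $I_1,I_2,\dots$, called *windows*, with integer *levels* $R_l$, such that:

- **(W1)** $R_l\ge D_1$, $|R_{l+1}-R_l|\le1$, and $\sum_lR_l^{-4/3}\lesssim D_1^{-1/3}$;
- **(W2)** $N(I_l^+)>2R_l^6$, and either $I_l$ is a singleton or $N(I_l)\le5R_l^6$;
- **(W3)** if $|m-l|\le R_l/2$, $k\in I_m$, and $k'\in I_l$, then $|k-k'|\le k'/2$;
- **(W4)** each $\{j_i\}$ is a window of level $D_i$. These windows are called *special*.

Indeed, choose integers $j_1=s_1<s_2<\cdots$ that include all the $j_i$ and satisfy $1.05\le s_{\nu+1}/s_\nu\le1.2$. Put $d_\nu=D_i$ if $s_\nu=j_i$, and $d_\nu=\lfloor s_\nu^{1/8}\rfloor$ otherwise. Then $D_1\le d_\nu\le s_\nu^{1/8}$ and $\sum_\nu d_\nu^{-1/3}\lesssim D_1^{-1/3}$.

We exhaust $[s_\nu,s_{\nu+1})$ from both ends, using a left counter that starts at $d_\nu$ and a right counter that starts at $d_{\nu+1}$. Take the side with the smaller counter $R$, the left one in a tie. Remove from that end of the remaining interval the longest nonempty interval $I$ with $N(I)\le2R^6$, or the single end point if there is none. Give it level $R$, increase that counter by one, and repeat.

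The intervals of level at most $3\max\{d_\nu,d_{\nu+1}\}$ contain only $O(s_\nu^{7/8})$ integers in total. For large $D_1$, both counters therefore pass $\max\{d_\nu,d_{\nu+1}\}+2$, and they differ by at most one at the end.

By maximality, (W2) can fail only for the last interval $I$ removed, and only if $N(I)\le2R^6$. In that case let $I'$ be its left neighbor, which has level $R'\in\{R-1,R\}$. If $N(I')\le2R'^6$, merge $I$ and $I'$ into one window of level $R'$. Otherwise keep $I$ and give it level $R'$.

Now (W2) and (W4) hold, and adjacent levels differ by at most one. Within $[s_\nu,s_{\nu+1})$, every level is at least $\min\{d_\nu,d_{\nu+1}\}$ and occurs at most three times. This gives (W1).

Finally, the windows in (W3) have levels between $R_l/2$ and $3R_l/2$. If they covered some $[s_\nu,s_{\nu+1})$, all levels there would be at most $3d_\nu$, which the count above excludes. So they meet at most two of these intervals, and (W3) follows from $1.2^2<3/2$.

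We also need some sets of iteration indices. Let $w_l=\#I_l$, let $o_l\in I_l$ be an integer nearest to the midpoint of $I_l$, and let $n_l$ be the first $n$ with $k_n\in I_l$.

Let $I$ be the shorter of $I_l$ and $I_{l+1}$. By (W2), the set $\{n:k_n\in I^+\}$ contains an interval $J_l$ of $\min\{R_l,R_{l+1}\}^6$ indices that ends at $n_{l+1}-1$ or begins at $n_{l+1}$. With $J_0=\emptyset$, put
$$K_l=J_{l-1}\cup[n_l,n_{l+1})\cup J_l.$$
For $n\in K_l$, the exponent $k_n$ lies in one of $I_{l-2},\dots,I_{l+2}$, and $|k_n-o_l|\le3w_l$. In particular, each index belongs to at most five sets $K_l$. By (W2), only $O(R_l^6)$ indices $n\in K_l$ have $k_n\ne o_l$.

**Step 3.** *Construction of $S$ and $V$.*

Define
$$q_{lm}=\frac{w_l}{w_l+d(I_l,I_m)},\qquad X_l=\sum_{|m-l|\le R_l/2}q_{lm},\qquad\varepsilon_l=X_lR_l^{-3/2}.$$
Then $X_l\ge1$ and $\varepsilon_l\le1$.

Fix $m$. The windows $I_l$ with $|m-l|\le R_l/2$ have levels comparable to $R_m$ and total length $O(R_m^7)$. For $l\ne m$ we have $q_{lm}\le\sum_{k\in I_l}1/d(k,I_m)$. Hence the corresponding $q_{lm}$ add up to $O(\log R_m)$, and
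$$\sum_l\varepsilon_l\lesssim\sum_mR_m^{-3/2}\log R_m\lesssim D_1^{-1/3}. \tag{9}$$

The space $H$ is an orthogonal sum of three kinds of $S$-invariant pieces.

*(a) One space for each window.* Put
$$\Lambda_l=\min\{R_lw_l,o_l\},\qquad a_l=\frac{\varepsilon_l^{1/2}\Lambda_l}{w_lR_l^3}\le R_l^{-2}.$$
Apply Lemma 6 with $o=o_l$ and $\Lambda=\Lambda_l$. This gives a space $H_l$, the action of $S$ on it, and a unit vector $u_l$. Write $\rho_l(k)=\|u_l-S^ku_l\|^2$. Taking $\epsilon$ small enough in (5) and using the properties of $K_l$, we get
$$\sum_{n\in K_l}a_l^2\rho_l(k_n)\lesssim\varepsilon_l. \tag{10}$$

Now let $k\in I_m$ with $0<|m-l|\le R_l/2$. The numbers $q_{lm}$ decrease as $m$ moves away from $l$ on either side, so $|m-l|q_{lm}\le X_l$. Also $|k-o_l|\ge(w_l+d(I_l,I_m))/3$, and $|k-o_l|\le o_l/2$ by (W3). Therefore
$$\frac{\min\{\Lambda_l,|k-o_l|\}}{w_l}\ge\frac{|m-l|}{3X_l}.$$
The lower bound in (5) then gives
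$$a_l^2\rho_l(k)\gtrsim\frac{\varepsilon_l|m-l|^2}{R_l^6X_l^2}=\frac{|m-l|^2}{R_l^9\varepsilon_l}. \tag{11}$$

*(b) A fixed part.* Let $S$ be the identity on $L^2(\mathbb R)\oplus\mathbb Rh_0$, where $\|h_0\|=1$. Fix once and for all a smooth function $\chi$ of norm one supported in $[0,1/8]$. Put $g_l=\chi(\cdot-\tau_l)$, where $\tau_1=0$ and $\tau_{l+1}=\tau_l+1/R_l$.

By (W1), $\langle g_l,g_m\rangle=0$ when $|l-m|\ge R_m/4$. The autocorrelation of $\chi$ is smooth and even, so its derivative vanishes at zero. Hence
$$|\langle g_m,g_{l+1}-g_l\rangle|\lesssim R_l^{-2}(1+|m-l|). \tag{12}$$

*(c) One plane for each special window.* Define $\psi_i\in(0,\pi/2)$ by
$$D_i^{-2}\sin\psi_i\sum_{n:\,k_n=j_i}\beta_n=2\pi. \tag{13}$$
Then $2\pi D_i^2/N_{j_i}\le\psi_i\lesssim D_i^2/N_{j_i}$. Start from $\psi_i/j_i$ and round successively to a nearest multiple of $2\pi/j_{i+1}$, of $2\pi/j_{i+2}$, and so on. By (8), these numbers converge to an angle $\vartheta_i$ with
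$$|j_i\vartheta_i-\psi_i|\le\frac{2\pi}{D_{i+1}},\qquad d(j_{i'}\vartheta_i,2\pi\mathbb Z)\le\frac{2\pi}{D_{i'+1}}\quad(i'>i). \tag{14}$$
In particular, $0<j_i\vartheta_i\lesssim D_i^2/N_{j_i}$. On a plane with orthonormal basis $h_i,h_i'$, let $S$ be the rotation through $\vartheta_i$ from $h_i$ towards $h_i'$.

Now put
$$v_l=\begin{cases}g_l+a_lu_l+D_i^{-1}h_i,&I_l=\{j_i\},\\ g_l+a_lu_l,&I_l\text{ not special},\end{cases}\qquad p=\Big(1-\sum_iD_i^{-2}\Big)^{1/2}h_0+\sum_iD_i^{-1}h_i'.$$
The unit vector $p$ is orthogonal to every $v_l$. Let $V$ be the closed span of $p$ and all the $v_l$.

For $\xi\in V$ put $b_l=\langle\xi,u_l\rangle/a_l$. The component of $\xi$ in $H_l$ is $a_lb_lu_l$, and
$$\langle\xi,g_m\rangle=\sum_lb_l\langle g_l,g_m\rangle. \tag{15}$$
If $I_l=\{j_i\}$, then
$$\langle\xi,h_i\rangle=b_l/D_i,\qquad\langle\xi,h_i'\rangle=\langle\xi,p\rangle/D_i. \tag{16}$$
These facts are clear for finite combinations of the generators. They extend to $V$ by continuity, since the sum in (15) is finite.

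In particular, $\sum_la_l^2b_l^2\rho_l(k)\le\|\xi-S^k\xi\|^2$. Put $E_m=\sum_{|l-m|\le R_m/3}\varepsilon_l$. For $\xi\in V$ and $k\in I_m$, (11) and the Cauchy–Schwarz inequality give
$$\sum_{|l-m|\le R_m/3}|l-m|\,|b_l|\lesssim R_m^{9/2}E_m^{1/2}\|\xi-S^k\xi\|. \tag{17}$$
Note that $E_m\le R_m$ and $\sum_mE_m/R_m\lesssim\sum_l\varepsilon_l$.

If $\xi\in V$ is fixed by $S$, then all $b_l$ vanish. By (15) and (16), $\xi$ is orthogonal to every $v_l$, so it is a multiple of $p$. Since $Sp\ne p$, we conclude that $F=\{0\}$.

In Steps 4–6 we assume that $\|x_{n_1}\|\le1$. We write $A_l(n)=\langle x_n,v_l\rangle=\langle\xi_n,v_l\rangle$ and
$$\Xi=D_1^{-1/6}+\sum_{n\ge n_1}e_n,\qquad\Delta_l=\Big(\varepsilon_l\sum_{n\in K_l}r_n^2\Big)^{1/2}+\sum_{n\in K_l}e_n+\eta_l,$$
where $\eta_l=1/D_i$ if $I_l=\{j_i\}$ and $\eta_l=0$ otherwise. By Step 1, (9), and the Cauchy–Schwarz inequality, $\sum_l\Delta_l\lesssim\Xi$.

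**Step 4.** *If $I_l$ is not special, then $\sum_{n\in K_l}|A_l(n+1)-A_l(n)|\lesssim\Delta_l$. If $I_l$ is special, the same bound holds for the sum over $J_{l-1}\cup J_l$.*

Indeed, with $b_l$ the coefficient of $\xi_n$,
$$|\langle(S^{k_n}-I)\xi_n,g_l+a_lu_l\rangle|=\tfrac12a_l^2|b_l|\rho_l(k_n)\le r_na_l\rho_l(k_n)^{1/2}. \tag{18}$$
The first claim follows from (6), (10), and the Cauchy–Schwarz inequality.

If $I_l=\{j_i\}$, the summand $D_i^{-1}h_i$ contributes a further $O(k_n\vartheta_i/D_i)=O(D_i/N_{j_i})$ at each index. There are $O(D_i^6)$ indices in $J_{l-1}\cup J_l$, so the extra total is $O(1/D_i)$.

**Step 5.** $\sum_l|A_{l+1}(n_{l+1})-A_l(n_{l+1})|\lesssim\Xi$.

Indeed, fix $l$ and choose $n\in J_l$ with $r_n$ minimal, so that
$$r_n\lesssim R_l^{-3}\Big(\sum_{n'\in J_l}r_{n'}^2\Big)^{1/2}.$$
Let $I_m$ be the window containing $k_n$; then $|m-l|\le2$. Put $G_{l'}=\langle g_{l'},g_{l+1}-g_l\rangle$. Applying (15) to $\xi_n$ and eliminating $b_m$, we obtain
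$$\langle\xi_n,g_{l+1}-g_l\rangle=G_m\langle\xi_n,g_m\rangle+\sum_{0<|l'-m|\le R_m/3}b_{l'}\big(G_{l'}-G_m\langle g_{l'},g_m\rangle\big).$$
By (12) and (17),
$$|\langle\xi_n,g_{l+1}-g_l\rangle|\lesssim R_l^{-2}+R_l^{5/2}E_m^{1/2}r_n\lesssim R_l^{-2}+\Big(\frac{E_m}{R_m}\sum_{n'\in J_l}r_{n'}^2\Big)^{1/2}.$$
The right-hand sides add up over $l$ to $O(\Xi)$.

Since $\|v_l-g_l\|\le R_l^{-2}+\eta_l$, replacing $g_l,g_{l+1}$ by $v_l,v_{l+1}$ costs another $O(\Xi)$ in total. By Step 4, moving from the index $n$ to $n_{l+1}$ costs $O(\Delta_l+\Delta_{l+1})$. This proves the claim.

**Step 6.** *Let $I_l=\{j_i\}$. Then $|A_l(n_{l+1})-A_l(n_l)|\lesssim\Delta_l$. Moreover, some $n\in[n_l,n_{l+1}]$ satisfies $|\langle x_n,p\rangle-A_l(n_l)|\lesssim\Delta_l$.*

Indeed, write $j=j_i$, $D=D_i$, and $N=N_j$, so that $D_{i+1}=ND$. For $n_l\le n<n_{l+1}$ put $\omega_n=\beta_nD^{-2}\sin\psi_i$. By (13), $\omega_n\lesssim1/N$ and $\sum\omega_n=2\pi$.

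Use (14) for the planes with index below $i$, and (8) for those with index above $i$. This gives
$$\|(I-S^j)(p-D^{-1}h_i')\|\lesssim\frac1{ND},\qquad\|(I-S^j)p\|+\|(I-S^j)D^{-1}h_i\|\lesssim\frac DN.$$
In the $i$th plane, (14), (16), and $1-\cos j\vartheta_i\lesssim D^4/N^2$ give
$$\begin{aligned}\beta_n\langle(S^j-I)\xi_n,D^{-1}h_i\rangle&=-\omega_n\langle x_n,p\rangle+O(1/(ND)),\\ \beta_n\langle(S^j-I)\xi_n,D^{-1}h_i'\rangle&=\omega_nb_l+O(1/(ND)),\end{aligned}$$
where $b_l$ is the coefficient of $\xi_n$. By (15) and (17),
$$|b_l-A_l(n)|\lesssim D^{-1}+D^5r_n.$$

Let $\zeta_n=(A_l(n),\langle x_n,p\rangle)\in\mathbb R^2$, and let $\operatorname{Rot}(\omega)$ denote the rotation of $\mathbb R^2$ through $\omega$. Apply (6) with $v=v_l$ and with $v=p$. The estimates above and (18) yield
$$\|\zeta_{n+1}-\operatorname{Rot}(\omega_n)\zeta_n\|\lesssim\frac1{ND}+\frac{D^5r_n}N+r_na_l\rho_l(j)^{1/2}+e_n.$$
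The sum of these errors over the $N$ indices is $O(D^{-1}+D^5N^{-1/2}+\Delta_l)$. This is $O(\Delta_l)$, because $N\ge D^{12}$. Hence
$$\big\|\zeta_n-\operatorname{Rot}(\omega_{n_l}+\dots+\omega_{n-1})\zeta_{n_l}\big\|\lesssim\Delta_l\qquad(n_l\le n\le n_{l+1}).$$
The angle equals $2\pi$ at $n=n_{l+1}$, and it is within $O(1/N)$ of $\pi/2$ at some earlier index. Both claims follow.

**Step 7.** *Conclusion.*

For $n<n_1$, the map $x_n\mapsto t_n$ is invertible by (7). For these $n$, the operator $S^{k_n}$ does not have the eigenvalue $-1$, by Lemma 6 and because $0<k_n\vartheta_i<\pi$. So the normal operator $(1-\sigma_n-\beta_n)I+\beta_nS^{k_n}$ is injective and has dense range. Consequently $x_1\mapsto x_{n_1}$ has dense range. Since $\|v_1\|\ge1$, we can choose $x_1\in H$ with $\|x_{n_1}\|\le1$ and $A_1(n_1)\ge0.9$.

Steps 4–6 give
$$\sum_l|A_{l+1}(n_{l+1})-A_l(n_l)|\lesssim\Xi.$$
As $D_1\to\infty$, we have $n_1\to\infty$ and hence $\Xi\to0$. For sufficiently large $D_1$, therefore, $A_l(n_l)\ge0.8$ for all $l$. Step 6 then shows that $\langle x_n,p\rangle\ge1/2$ for infinitely many $n$.

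The maps $x_1\mapsto x_n$ are linear with norm at most one. So the initial points for which $x_n\rightharpoonup0$ form a closed subspace, and we have just shown that it is proper. For every $x_1\in C$, Theorem 7 gives $x_n\rightharpoonup0$ along $\mathcal O$. Hence $\{x_n\}$ has no weak limit when $x_1\in C$ lies outside that subspace. ∎

An orthogonal operator satisfies (1) for every $\kappa$, with $\gamma_k=c_k=0$. Theorems 7 and 9 therefore combine as follows.

**Corollary 11.** *Fix $\kappa\in[0,1)$, $L>0$, control sequences satisfying (C1)–(C3), and a slow schedule. The following are equivalent:*

1. *For every problem as in Section 2 with $\sum_n(\gamma_{k_n}+c_{k_n})<\infty$, and every $x_1\in C$, the relaxed method converges weakly.*
2. $\sup_kN_k<\infty$.

**Remark 12.** (i) If the multiplicities are bounded, omit the special windows, their planes, and $p$, and begin the windows at $s_1=D_1^8k_1$. Steps 1–5 and 7 still give $F=\{0\}$ and $A_l(n_l)\ge0.8$ for all $l$. Thus, even for $k_n=n$, the convergence in [6, Theorem 18] need not be strong when $S$ is linear and $f$ is quadratic.

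(ii) The minimization step is essential in these examples. If $f$ is replaced by $0$, all the steps commute, and the spectral theorem gives norm convergence for every slow schedule. We do not decide whether bounded multiplicities are necessary when $f=0$ and $S$ is nonlinear.

## 5. Strong Convergence Theorem

The hybrid method needs only one good subsequence, so long repetitions of an exponent do it no harm.

**Theorem 13.** *Assume (C1) and (C2). Let $\{k_n\}$ be a schedule with $\mathcal O$ infinite, for instance any slow schedule. Starting from $x_1\in C$, define $z_n$ by (2), and put*
$$\begin{aligned}C_n&=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\Q_n&=\{z\in C:\langle x_n-z,x_1-x_n\rangle\ge0\},\\x_{n+1}&=P_{C_n\cap Q_n}x_1.\end{aligned}$$
*Then $\{x_n\}$, $\{y_n\}$, and $\{z_n\}$ converge strongly to $q=P_Fx_1$.*

*Proof.* **Step 1.** *The hypotheses of Lemma 5 hold.*

Indeed, $C_n$ and $Q_n$ are closed and convex, and $F\subset C_n$ by (4). We have $Q_1=C$, and the projection inequality gives $C_n\cap Q_n\subset Q_{n+1}$. By induction, the sequence is well defined and $F\subset Q_n$. For $z\in Q_n$,
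$$\|z-x_n\|^2\le\|z-x_1\|^2-\|x_n-x_1\|^2. \tag{19}$$
Taking $z=x_{n+1}$ shows that $\|x_n-x_1\|$ increases to a limit $\ell$ and that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$ and $\theta_n\to0$, we get $z_n-x_n\to0$. Then (4) gives $x_n-y_n\to0$ and $y_n-t_n\to0$. The last line of (2) gives $t_n-S^{k_n}t_n\to0$.

**Step 2.** $x_n\to q$.

Indeed, by Lemma 5 some subsequence converges weakly to a point $u\in F$. Hence $\ell\ge\|u-x_1\|\ge\|q-x_1\|$. Taking $z=q$ in (19) yields $x_n\to q$. By Step 1, $y_n\to q$ and $z_n\to q$ as well. ∎
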